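# Steplengths alone can raise the R-order of Newton's method

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gradient method of Martínez, Pilotta and Raydan keeps one KKT factorization for several iterations and corrects the frozen Hessian by a scalar. Without this correction, a cycle of $p$ iterations has order $p+1$. We ask whether a scalar can raise that order at a nondegenerate minimizer, for a function with Lipschitz third derivative and $\nu$ degrees of freedom. When the third derivative is nonzero, the spectral coefficient raises the order of a cycle if and only if $p\ge3$ and that derivative has rank one. Other scalars do better. For every $p$, generic third derivatives and almost every initial error direction, we obtain the local R-order $((p+1)^{2\nu}+1)^{1/(2\nu)}$ per cycle. For $p=1$, a smaller gain is possible without any genericity: there is a steplength rule, depending only on $\nu$ and on the directions already computed, with which Newton's method has R-order greater than 2 from every sufficiently close initial point. The main tool is a nonlinear analogue of the Cayley–Hamilton theorem, proved by a parity argument.

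**Key words:** Stationary Newton method, spectral gradient method, linearly constrained optimization, steplength, R-order of convergence, finite termination.

## 1 Introduction

The stationary Newton method uses one Hessian for $p$ consecutive iterations. Such a cycle has order $p+1$ [12, 15, 17], and the saving in factorizations continues to attract interest [5]. For linearly constrained problems, Martínez, Pilotta and Raydan [11] multiply the frozen Hessian by a preconditioned version of the Barzilai–Borwein coefficient [2]. This only rescales the right hand side of the KKT system. In their experiments it generally improves on the uncorrected method.

We study whether this scalar, or any other, can raise the order of convergence. In one variable the answer is classical: Newton's method with memory attains order $1+\sqrt2$ [17]. In several variables there is good reason to expect a negative answer. The Newton line usually misses the solution by a distance proportional to the square of the current error, so even an exact line search gives only a quadratic step. Methods that use memory, such as tensor methods [14], therefore change the direction. Woźniakowski [18] showed that memory does not raise the multivariate order if the stored points may be in arbitrary position. Upper bounds for methods without memory are given in [4]. Order five has been stated for two Newton steps with a scalar weight on the second [16], but this cannot hold for general problems (Remark 2 below).

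More is known for convex quadratics. There, gradient steps with reciprocal eigenvalues as steplengths terminate finitely, a fact exploited by Fletcher [6]. The Barzilai–Borwein step, on the other hand, can be only linearly convergent [10, 19]. These results concern a fixed linear map, whereas the leading error map of a Newton cycle is nonlinear.

We show that the spectral coefficient raises the order of a cycle only in exceptional cases, and that scalars planned over several cycles nevertheless raise the R-order. Most of these scalars serve to turn the error towards a direction in which a later scalar can cancel its leading term. To our knowledge, this is the first proof that steplengths alone make Newton's method superquadratic at every smooth nondegenerate minimizer, in every finite dimension. The gain is small, and we do not propose the rules for practical use.

Shifts have been treated as controls in eigenvalue algorithms [8]. Our parity argument follows a familiar proof of the Borsuk–Ulam theorem [1]. Its conclusion strengthens the fact that every real homogeneous quadratic map has a real eigenvector [9]. The counting of failed predictions in section 6 is of the kind used in learning theory [13].

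Section 2 defines the cycle and expands its error. Section 3 treats the spectral coefficient. Section 4 proves finite termination for the leading error map. Section 5 gives an explicit order for generic problems and every $p$. Section 6 removes genericity for Newton's method, and section 7 contains final remarks.

## 2 Scalar corrections of the stationary Newton method

Consider the problem
$$\text{Minimize } F(x)\ \text{ subject to } Ax=b,$$
and let $\nu\ge1$ be the dimension of the null space of $A$. The KKT system of [11] gives the same directions as the reduced gradient and reduced Hessian. We therefore identify the feasible set with $\mathbb R^\nu$ and write $g=\nabla F$ and $H=\nabla^2F$ in these coordinates. Vector norms are Euclidean.

**Assumption 1.** *The third derivative of $F$ exists and is Lipschitz near $x_*$, $g(x_*)=0$, and $H(x_*)$ is positive definite.*

This assumption is in force throughout. The exponential penalty function of [11] has the required smoothness if the objective function does and no bound holds with equality at the penalized minimizer.

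**Algorithm 1.** *One cycle with scalar corrections*

Let $x$ and an integer $p\ge1$ be given.

**Step 1.** Factorize $H(x)$ and set $z_0=x$.

**Step 2.** For $j=0,\dots,p-1$, choose a scalar $t_j$ and set
$$z_{j+1}=z_j-t_jH(x)^{-1}g(z_j).$$

**Step 3.** Return $x^+=z_p$.

All algorithms stop if they find a zero gradient. The stationary Newton method takes $t_j=1$, and for $p=1$ it is Newton's method. We call a cycle a *$\tau$-cycle* if $t_{p-1}=1-\tau$ and every other $t_j$ equals 1.

Let $x^k$ be the point obtained after $k$ cycles. The *R-order is at least $\omega$* if $\|x^k-x_*\|\le\theta^{\omega^k}$ for some $\theta\in(0,1)$ and all large $k$.

Define
$$\delta(x)=H(x)^{-1}g(x),\qquad T[u,v]=H(x_*)^{-1}D^2g(x_*)[u,v],$$
and
$$P_0(u)=u,\qquad P_1(u)=\tfrac12T[u,u],\qquad P_{j+1}(u)=T[u,P_j(u)]\quad(j\ge1).\tag{1}$$
We write $P=P_p$, $S=P_{p-1}$ and $q=p+1$. The maps $P$ and $S$ are homogeneous of degrees $p+1$ and $p$.

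**Lemma 1.** *Let $e=x-x_*$ be small and let $\delta=\delta(x)$. Then $\delta=e+O(\|e\|^2)$. Uniformly for $|\tau|\le1$, a $\tau$-cycle satisfies $\|x^+-x_*\|=O((\|e\|+|\tau|)\|e\|^p)$ and*
$$\delta(x^+)=P(\delta)+\tau S(\delta)+O\big((\|\delta\|+|\tau|)\|\delta\|^{p+1}\big).\tag{2}$$
*If $\tau=0$, then also*
$$H(x^+)^{-1}H(x)-I=T[\delta,\cdot]+O(\|\delta\|^2).\tag{3}$$

*Proof.* Let $e_j=z_j-x_*$ be the errors when all scalars equal 1. Taylor's theorem gives
$$e_1=e-\delta=P_1(e)+O(\|e\|^3),\qquad H(x)^{-1}H(x_*)=I-T[e,\cdot]+O(\|e\|^2).$$
For $j\ge1$ it follows inductively that $e_{j+1}=T[e,e_j]+O(\|e\|^2\|e_j\|)$. Hence $e_j=P_j(e)+O(\|e\|^{j+2})$.

The error after a $\tau$-cycle is exactly $(1-\tau)e_p+\tau e_{p-1}$. This gives the norm bound. Applying the estimate for $\delta$ at $x$ and at $x^+$ then gives (2). If $\tau=0$, then $H(x^+)=H(x_*)+O(\|e\|^2)$, which gives (3). $\square$

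### Remarks

1. All the scalars below tend to 1 near $x_*$. A step $d$ from $z$ then satisfies $F(z+d)-F(z)=(\frac12+o(1))\,g(z)^Td$. So the line search of [11] accepts it if the sufficient decrease parameter is less than $1/2$, and safeguards $\alpha_{\min}<1<\alpha_{\max}$ are inactive.

2. In general, one steplength cannot raise the order. Let $g(x)=(x_1+x_1^2,\ x_2+x_2^2)$. From $(h,2h)$, the first two Newton iterates are $h^2(1,4)+O(h^3)$ and $h^4(1,16)+O(h^5)$. The line through them is at distance $(12/\sqrt{17}+o(1))h^4$ from the solution. Thus no scaling of the second step gives an order above four.

## 3 The spectral coefficient

In the notation of Algorithm 1, the choice of [11] is
$$t_0=1,\qquad t_{j+1}=\frac{s_j^TH(x)s_j}{s_j^T(g(z_{j+1})-g(z_j))},\qquad s_j=z_{j+1}-z_j.$$
We call the resulting cycle *spectral*. It is affine invariant, so in this section we take $x_*=0$ and $H(x_*)=I$. Then $T$ is the symmetric tensor of third derivatives. We say that $T\ne0$ has *rank one* if the cubic form $C(u)=u^TT[u,u]$ is the cube of a linear form.

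**Theorem 1.** *Suppose that $T\ne0$.*

*(a) If $p\ge3$ and $T$ has rank one, a spectral cycle satisfies $\|x^+\|=O(\|x\|^{p+2})$.*

*(b) In every other case, for almost every unit vector $u$, the spectral cycle from $x=hu$ satisfies $\|x^+\|/h^{p+1}\to c(u)\in(0,\infty)$ as $h\downarrow0$.*

*(c) If $\nu\ge2$, then for almost every pair $(T,u)$ and every fixed $k$, the error after $k$ spectral cycles from $hu$ is asymptotic to a positive multiple of $h^{(p+1)^k}$.*

*Proof.* Let $E=T[u,\cdot]$, a symmetric matrix, and let $R(w)=w^TEw/w^Tw$. We have $H(x)=I+hE+O(h^2)$. The mean Hessian is $I+\frac h2E+O(h^2)$ on the first step and $I+O(h^2)$ on the later ones. So, uniformly in $u$,
$$z_1=\tfrac12h^2Eu+O(h^3),\qquad z_{j+1}=h(E-\rho_jI)z_j+O(h^2\|z_j\|)\quad(j\ge1),\tag{4}$$
where $\rho_1=R(u)/2$ and $\rho_j=R(s_{j-1})$ for $j\ge2$.

(a) Write $C(u)=(a^Tu)^3$ and $\eta=a^Tu$, so that $E=\eta aa^T$. By (4),
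$$s_1=-h^2\big(\tfrac12\eta^2a+O(h)\big),\qquad z_2=h^3\big(\kappa a+O(h)\big),\quad \kappa=O(\eta^2).$$
Let $\varphi$ be the angle between the lines spanned by $a$ and $s_1$. The first formula gives $\eta^2\sin\varphi=O(h)$. Since $(E-R(s_1)I)a=\eta\|a\|^2\sin^2\!\varphi\;a$, we get $z_3=O(h^5)$. Each further step contributes a factor $O(h)$.

(b) Define
$$w_1=\tfrac12Eu,\qquad w_2=(E-\tfrac12R(u)I)w_1,\qquad w_{j+1}=(E-R(w_{j-1})I)w_j\quad(j\ge2).$$
If $w_1,\dots,w_p$ are nonzero, (4) gives $z_p=h^{p+1}(w_p+O(h))$, locally uniformly in $u$. We claim that the following hold for almost every $u$:

(i) $Eu\ne0$;

(ii) $R(u)/2$ is not an eigenvalue of $E$;

(iii) if $T$ does not have rank one, then $Eu$ is not an eigenvector of $E$.

Each condition fails on an algebraic cone, so it is enough to show that none fails identically. For (i) this follows from $T\neq0$.

Suppose that (ii) fails identically, that is, $\det(2\|u\|^2E-C(u)I)\equiv0$. Then $\nu\ge2$, and the squarefree polynomial $\|u\|^2$ divides $C^\nu$. Hence $C(u)=\|u\|^2a^Tu$ with $a\ne0$. At $u=a/\|a\|$ the eigenvalues of $E$ are $\|a\|$ and $\|a\|/3$, while $R(u)/2=\|a\|/2$. This is a contradiction.

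Suppose that $E^2u$ is always parallel to $Eu$, and let $G=\|\nabla C\|^2$. Then $\nabla G$ is parallel to $\nabla C$. Where $C\ne0$, Euler's identity gives $3C\nabla G=4G\nabla C$, so $G^3/C^4$ is locally constant. Thus $G^3$ is a positive multiple of $C^4$ as a polynomial. By unique factorization, $C$ is the cube of a linear form. This proves (iii).

By (i) and (ii), $w_1$ and $w_2$ are nonzero and have components in the same eigenspaces of $E$. This settles $p\le2$. Under (iii) there are at least two such eigenspaces. Let $\lambda_-<\lambda_+$ be their extreme eigenvalues. By induction, $R(w_j)\in(\lambda_-,\lambda_+)$ and the components of $w_j$ for $\lambda_\pm$ never vanish. Hence $w_p\ne0$.

(c) The map $u\mapsto w_p$ is homogeneous of degree $p+1$ and rational in $(T,u)$. It therefore suffices to find one pair for which no $w_j$ vanishes in any cycle.

Take $C(u)=u_1^3+u_2^3$ and $u=(1,\eta,0,\dots,0)$ with $\eta\ne0$ small. Let $\ell_j=\log|(w_j)_2/(w_j)_1|$. Both $\ell_1$ and $\ell_2$ equal $2\log|\eta|+o(1)$, and a direct computation gives $\ell_{j+1}=\ell_j-2\ell_{j-1}$. So $\ell_p=2m\log|\eta|+o(1)$ with $m$ an odd integer. The new direction thus has two nonzero components and is closer to a coordinate axis than $u$ was. By symmetry, the argument repeats in every cycle. $\square$

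## 4 Finite termination for the leading error map

In this section $P,S:\mathbb R^\nu\to\mathbb R^\nu$ are arbitrary homogeneous polynomial maps of degrees $p+1$ and $p$. Formula (2) leads to the recursion
$$y_0=u,\qquad y_{j+1}=P(y_j)+r_jS(y_j),\qquad j=0,\dots,\nu-1.\tag{5}$$
Prescribing $y_\nu$ gives $\nu$ polynomial equations in $r\in\mathbb R^\nu$, and we need a real solution. To allow infinite values of $r_j$, consider also
$$u_0=u,\qquad u_{j+1}=a_jP(u_j)+b_jS(u_j),\qquad a_j^2+b_j^2=1.\tag{6}$$
We call $(P,S,u)$ *regular* if no sequence (6) with $u_\nu=0$ has some $a_j=0$. Regularity is unaffected by a nonzero scaling of $u$. Since the coefficients in (6) range over a compact set, the regular triples form an open set.

We use the following consequence of the homotopy invariance of intersection numbers modulo 2 [7, Chapter 2]. Suppose that a real vector bundle of rank $\nu$ over a closed $\nu$-manifold has a smooth section with exactly one zero, and that this zero is transversal. Then every continuous section has a zero.

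**Theorem 2.** *For every $(P,S,u)$, some sequence (6) has $u_\nu=0$. If $(P,S,u)$ is regular, then for every $v\in\mathbb R^\nu$ there is $r\in\mathbb R^\nu$ for which (5) gives $y_\nu=v$. This $r$ can be chosen bounded when $(P,S,u,v)$ ranges over a compact set of regular data.*

*Proof.* Put $\gamma_0=1$ and $\gamma_{j+1}=a_j\gamma_j^{p+1}$. On the torus of the coefficients in (6), define
$$\Psi=u_\nu-\gamma_\nu v.$$
Exactly one of $P$ and $S$ has odd degree. Let $o_j$ be the coefficient of that map in (6), and let $c_j$ be the other coefficient.

For $i<\nu-1$, let $\sigma_i$ change the signs of $c_i$, $o_i$ and $o_{i+1}$. This negates $(u_{i+1},\gamma_{i+1})$ and leaves $(u_{i+2},\gamma_{i+2})$ unchanged. Let $\sigma_{\nu-1}$ change the signs of $c_{\nu-1}$ and $o_{\nu-1}$. Then
$$\Psi\circ\sigma_i=\Psi\quad(i<\nu-1),\qquad \Psi\circ\sigma_{\nu-1}=-\Psi.\tag{7}$$

The $\sigma_i$ are commuting involutions. A nonempty product of distinct $\sigma_i$ negates the pair $(c_i,o_i)$ of its smallest index. So they generate a group of order $2^\nu$ that acts freely. The quotient of the torus is a closed $\nu$-manifold, and the maps satisfying (7) are the sections of a vector bundle of rank $\nu$ over it.

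The map with components
$$\Psi^0_m=c_m\prod_{l>m}o_l,\qquad m=0,\dots,\nu-1,$$
also satisfies (7). Reading its components from last to first, we see that it vanishes exactly when all $c_m=0$. These $2^\nu$ points form one orbit. In the local coordinates $c_m$, the Jacobian there is diagonal with entries $\pm1$. Thus $\Psi^0$ is a section with a single, transversal zero. Therefore $\Psi$ has a zero. Taking $v=0$ proves the first claim.

Now let the triple be regular. At a zero of $\Psi$ no $a_j$ vanishes, since otherwise $\gamma_\nu=0$ and hence $u_\nu=0$. Then
$$y_j=\frac{u_j}{\gamma_j},\qquad r_j=\frac{b_j}{a_j\gamma_j}\tag{8}$$
satisfy (5) and $y_\nu=v$. Over a compact set of regular data, the zeros of $\Psi$ form a compact set on which no $a_j$ vanishes. So $r$ is bounded on it. $\square$

If $M$ is a symmetric matrix, the Cayley–Hamilton theorem provides $\nu$ real shifts with which the iteration $y\mapsto My+ry$ ends at zero. Quadratic maps have the same property, with shifts that depend on the initial vector.

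**Corollary 1.** *For every homogeneous quadratic map $Q:\mathbb R^\nu\to\mathbb R^\nu$ and every $u\in\mathbb R^\nu$, there is $r\in\mathbb R^\nu$ such that*
$$y_0=u,\qquad y_{j+1}=Q(y_j)+r_jy_j\tag{9}$$
*gives $y_\nu=0$.*

*Proof.* Take a sequence (6) with $P=Q$, $S$ the identity and $u_\nu=0$. We claim that each $u_j$ equals $\gamma y$, where $\gamma\ne0$ and $y$ is reached by at most $j$ steps of (9). Indeed, if $a_j=0$, then $u_{j+1}=\pm\gamma y$. Otherwise
$$u_{j+1}=a_j\gamma^2\Big(Q(y)+\frac{b_j}{a_j\gamma}\,y\Big).$$
So (9) reaches zero in at most $\nu$ steps, and it stays there. $\square$

## 5 A higher order for generic problems

From now on $P$ and $S$ are the maps of section 2, and $P^i$ is the $i$-fold composition of $P$.

**Assumption 2.** *The map $P$ has no nonzero complex root, and the polynomial $\Delta(u)=\det[u,P(u),\dots,P^{\nu-1}(u)]$ is not identically zero.*

Let $U$ be the open set of unit vectors $u$ such that $\Delta(u)\ne0$ and $(P,S,P^\nu(u))$ is regular.

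**Lemma 2.** *For each $p$ and $H(x_*)$, Assumption 2 holds for all third derivatives outside a proper algebraic set. Under Assumption 2, $(P,S,u)$ is regular for almost every $u$, and $U$ has full measure in the sphere.*

*Proof.* The assumption does not depend on the coordinates, so take $H(x_*)=I$. The resultant of $P$ and the coefficients of $\Delta$ are polynomials in $T$. For $T[u,v]_i=u_iv_i$ we have $P(u)_i=u_i^q/2$. In this case the resultant is nonzero, and $\Delta$ is a nonzero multiple of the generalized Vandermonde determinant $\det(u_i^{q^j})$. This proves the first claim.

By (1), every root of $S$ is a root of $P$. So, under Assumption 2, the leading homogeneous parts of $S$ and of each $P+rS$ have no nonzero complex root. The complex fibers of these maps are then compact affine varieties, and hence finite.

If $(P,S,u)$ is not regular, rescaling (6) shows that $u$ is sent to zero by a composition of $\nu$ maps of the form $P+r_jS$ or $S$, at least one of which is $S$. There are finitely many such patterns. Each has at most $\nu-1$ parameters, and finitely many $u$ correspond to each value of them. So the nonregular $u$ form a semialgebraic cone of dimension at most $\nu-1$. The same is true of its preimage under $P^\nu$. $\square$

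Finite termination carries over from (5) to the nonlinear problem.

**Corollary 2.** *Let $(P,S,u)$ be regular. For all small $h>0$ there are $\tau_0,\dots,\tau_{\nu-1}=O(h)$ such that the corresponding $\nu$ cycles, started at $x_*+hu$, end exactly at $x_*$.*

*Proof.* Take $\tau_j=r_jh^{q^j}$ and let $Y_h(r)=\delta(x^\nu)/h^{q^\nu}$. By (2), $Y_h$ tends to the end point $Y(r)$ of (5), uniformly on bounded sets.

Let $v=0$ in the proof of Theorem 2. Where all $a_j\ne0$, we have $\Psi=\gamma_\nu Y(r)$, and the vector $r$ of (8) is invariant under every $\sigma_i$. Choose an open ball containing the values of $r$ at the zeros of $\Psi$, and a continuous compactly supported function $\chi$ equal to 1 on that ball.

Bounded values of $r$ keep all $a_j$ away from zero. Hence $\Psi+\gamma_\nu\chi(r)(Y_h(r)-Y(r))$ is continuous on the whole torus. It satisfies (7), so it has a zero. For small $h$ that zero has $r$ in the ball, and there $Y_h(r)=0$. $\square$

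These scalars depend on information that the method does not have. The next algorithm approximates them using Hessians that are evaluated anyway. It aims at a small multiple of a fixed vector rather than at zero, so that the next block again starts in a good direction.

**Algorithm 2.** *Blocks of $2\nu$ cycles*

Given the initial point $x$, fix $\bar u=\delta(x)/\|\delta(x)\|$.

**Step 1.** Set $x^0=x$ and $\varepsilon=\|\delta(x)\|$. Perform $\nu$ cycles with $\tau=0$, obtaining $x^1,\dots,x^\nu$.

**Step 2.** Define a bilinear map $\widehat T$ by
$$\widehat T[\delta(x^i),\cdot]=H(x^{i+1})^{-1}H(x^i)-I,\qquad i=0,\dots,\nu-1.$$
Form $\widehat P$ and $\widehat S$ from $\widehat T$ as in (1).

**Step 3.** Set $h=\|\delta(x^\nu)\|$. Find $r$ of least norm such that (5), with the maps $\widehat P,\widehat S$ and $y_0=\delta(x^\nu)/h$, gives $y_\nu=\varepsilon\log(1/\varepsilon)\,\bar u$.

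**Step 4.** For $j=0,\dots,\nu-1$, perform a cycle with $\tau=r_jh^{q^j}$. Call the final point $x$ and go to Step 1.

**Theorem 3.** *Suppose that Assumption 2 holds, and let $K\subset U$ be compact. If the initial error is small enough and its direction lies in $K$, then Algorithm 2 is well defined, its scalars $t_j$ tend to 1, and its R-order per cycle is at least*
$$\big((p+1)^{2\nu}+1\big)^{1/(2\nu)}>p+1.$$

*Proof.* Let $K'\subset U$ be a compact neighborhood of $K$ in the sphere. Consider a block with $\varepsilon$ small and $u=\delta(x)/\varepsilon\in K'$. All estimates below are uniform on $K'$.

By (2), $\delta(x^i)=\varepsilon^{q^i}(P^i(u)+O(\varepsilon))$ for $i\le\nu$. Since $\Delta$ is bounded away from zero on $K'$, Step 2 is well defined, and (3) gives $\widehat T=T+O(\varepsilon)$. Moreover $h\asymp\varepsilon^{q^\nu}$, and the triple $(\widehat P,\widehat S,y_0)$ is within $O(\varepsilon)$ of
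$$\big(P,\ S,\ P^\nu(u)/\|P^\nu(u)\|\big).$$
The data of Step 3 therefore lie in a fixed compact set of regular data. By Theorem 2, $r$ exists and is bounded.

Let $\tilde y_j=\delta(x^{\nu+j})/h^{q^j}$. By (2),
$$\tilde y_0=y_0,\qquad \tilde y_{j+1}=P(\tilde y_j)+r_jS(\tilde y_j)+O(h).$$
Comparison with the recursion of Step 3 gives $\tilde y_\nu=\varepsilon\log(1/\varepsilon)\,\bar u+O(\varepsilon)$. So the next block starts with
$$\varepsilon^+\asymp\varepsilon^{\Omega}\log(1/\varepsilon),\qquad u^+=\bar u+O\big(1/\log(1/\varepsilon)\big),\qquad \Omega=q^{2\nu}+1.$$
If the initial error is small, $\bar u$ is close to $K$. Then $u^+\in K'$ and $\varepsilon^+<\varepsilon$, so the argument applies to every block.

Let $L_m=\log(1/\varepsilon)$ at block $m$. We have $L_{m+1}=\Omega L_m-\log L_m+O(1)$. For large $L_0$ this gives $L_m\le\Omega^mL_0$, and then
$$\Omega^{-m}L_m\ge L_0-\sum_{i\ge0}\Omega^{-i-1}\big(\log L_i+O(1)\big)\ge L_0/2.$$
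A block has $2\nu$ cycles, and within it the errors and the values of $\tau$ are $O(\varepsilon)$. The theorem follows. $\square$

For Newton's method in two variables, this order is $17^{1/4}\approx2.03$.

## 6 Newton's method without genericity

Now let $p=1$ and drop Assumption 2. The directions visited may fail to span $\mathbb R^\nu$, so the method may be unable to identify $Q_*=P_1$. It will instead plan with a quadratic map that fits the steps already taken. We show that only boundedly many such plans can fail.

Write a homogeneous quadratic map as $Q(y)=\Theta\phi(y)$, where $\phi(y)$ lists the $D=\nu(\nu+1)/2$ monomials of degree two. Let $\|Q\|$ be the spectral norm of $\Theta$. Then
$$\|Q(y)\|\le\|Q\|\,\|y\|^2,\qquad \|Q(y)-Q(w)\|\le\|Q\|(\|y\|+\|w\|)\|y-w\|.\tag{10}$$

**Lemma 3.** *There are constants $c\ge c_0\ge1$, depending only on $\nu$, with the following property. Let $\Lambda\ge2$, $\|Q\|\le\Lambda$ and $\|u\|\le\Lambda$. Let $r$ minimize $\|y_\nu\|$ in (9) subject to $\|r\|_\infty\le\Lambda^{c_0}$. Let $w_0=u,w_1,\dots,w_k$, with $k\le\nu$, satisfy*
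$$\|w_{j+1}\|\le\Lambda\|w_j\|^2+|r_j|\,\|w_j\|+1.$$

*(a) Then $\|w_j\|\le\Lambda^c$ for all $j\le k$.*

*(b) If also $k=\nu$ and $\|w_{j+1}-Q(w_j)-r_jw_j\|\le\Lambda^{-c}$ for all $j<\nu$, then $\|w_\nu\|\le2/\Lambda$.*

*Proof.* Let $\varrho(\Lambda)$ be the infimum of the numbers $B\ge0$ such that, for all $Q$ and $u$ of norm at most $\Lambda$, some $r$ with $\|r\|_\infty\le B$ gives $\|y_\nu\|<1/\Lambda$. The vector $r$ that Corollary 1 provides for one pair $(Q,u)$ gives this inequality for all nearby pairs. By compactness, $\varrho(\Lambda)$ is finite.

The function $\varrho$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line grows at most polynomially at infinity [3, Proposition 2.6.1]. So there is $c_0\ge1$ with $\varrho(\Lambda)<\Lambda^{c_0}$ for all $\Lambda\ge2$. The minimizing $r$ therefore gives $\|y_\nu\|<1/\Lambda$.

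Let $L=\Lambda^{c_0}$, $M=L^{4^\nu}$ and $c=c_04^\nu(3\nu+1)$. If $B\ge L$, then $LB^2+LB+1\le B^4$. Hence $\|y_j\|\le M$ and $\|w_j\|\le M$ for all $j$, which proves (a). Under the hypothesis of (b), (10) gives
$$\|w_{j+1}-y_{j+1}\|\le M^3\|w_j-y_j\|+M^{-3\nu-1}.$$
Thus $\|w_\nu-y_\nu\|\le1/M\le1/\Lambda$, which proves (b). $\square$

Set $J=D+1$ and $\beta=1/(10Jc^J)$.

**Algorithm 3.** *Newton's method with planned steplengths*

**Step 1.** Start an epoch at the current point $x^0$. Set $\varepsilon=\|\delta(x^0)\|$, $k=0$ and $m=1$. During the epoch write
$$w_i=\delta(x^i)/\varepsilon^{2^i},\qquad \Lambda_l=\varepsilon^{-\beta c^{\,l-1}}.$$

**Step 2.** If $m=1$, set $Q_m=0$. Otherwise let $Q_m$ minimize
$$\max_{i<k}\|w_{i+1}-Q(w_i)-r_iw_i\|\quad\text{subject to}\quad\|Q\|\le\Lambda_1.$$

**Step 3.** Choose $(r_k,\dots,r_{k+\nu-1})$ as in Lemma 3, with $Q=Q_m$, $u=w_k$ and $\Lambda=\Lambda_m$.

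**Step 4.** For $i=k,\dots,k+\nu-1$, set
$$x^{i+1}=x^i-\big(1-r_i\varepsilon^{2^i}\big)\,\delta(x^i).$$
Set $k\leftarrow k+\nu$.

**Step 5.** If $\|w_k\|\le2\varepsilon^\beta$ or $m=J$, go to Step 1. Otherwise set $m\leftarrow m+1$ and go to Step 2.

Both minimizations are over compact sets, and ties may be broken arbitrarily. The rule uses nothing about $F$ except the Newton directions.

**Theorem 4.** *For every $\nu$ there is $\omega_\nu>2$ with the following property. For every $F$ satisfying Assumption 1 and every initial point close enough to $x_*$, Algorithm 3 either stops at $x_*$ or converges to it with R-order at least $\omega_\nu$. In the latter case its steplengths tend to 1.*

*Proof.* Consider an epoch with $\varepsilon$ so small that $\Lambda_1\ge\max\{2,\|Q_*\|\}$. Put $\bar\Lambda=\Lambda_{J+1}=\varepsilon^{-1/(10J)}$.

Every $r_i$ satisfies $|r_i|\le\bar\Lambda$. So the steplengths are within $\varepsilon^{1/2}$ of 1, and by Lemma 1 the errors decrease. As long as $\|w_i\|\le\bar\Lambda$, formula (2) gives, for small $\varepsilon$,
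$$\|w_{i+1}-Q_*(w_i)-r_iw_i\|=O(\varepsilon\bar\Lambda^3)\le\varepsilon^{1/2}.\tag{11}$$

Call one pass through Steps 2–4 an *attempt*. We have $\|w_0\|=1$. By induction, using (11) and Lemma 3(a) at each step, attempt $m$ starts with $\|w_k\|\le\Lambda_m$, and all its vectors have norm at most $\Lambda_m^c=\Lambda_{m+1}\le\bar\Lambda$. Hence (11) holds throughout the epoch.

We claim that the epoch ends with $\|w_k\|\le2\varepsilon^\beta$. Suppose not. Then all $J$ attempts are made, and attempt $m$ ends with a vector of norm greater than $2/\Lambda_1\ge2/\Lambda_m$. By Lemma 3(b), one of its steps has a residual greater than $\Lambda_m^{-c}\ge1/\bar\Lambda$ with respect to $Q_m$. Let $v_m$ be the vector $w_i$ at the start of that step. By (11),
$$\|(Q_m-Q_*)(v_m)\|\ge\frac1{\bar\Lambda}-\varepsilon^{1/2}\ge\frac1{2\bar\Lambda}.$$

On the other hand, $Q_*$ is feasible in Step 2. So $Q_m$ fits all earlier steps within $\varepsilon^{1/2}$, and
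$$\|(Q_m-Q_*)(v_l)\|\le2\varepsilon^{1/2}\qquad(l<m).$$

Let $\xi_m$ be the unit vector in the direction of $(Q_m-Q_*)(v_m)$, and consider the $J\times J$ matrix
$$W_{ml}=\xi_m^T(Q_m-Q_*)(v_l).$$
Its column $l$ is a fixed linear function of $\phi(v_l)\in\mathbb R^D$. Since $D<J$, we have $\det W=0$.

All entries of $W$ have modulus at most $2\bar\Lambda^3$. Every term of the determinant, other than the product of the diagonal entries, contains an entry with $l<m$. Therefore
$$(2\bar\Lambda)^{-J}\le J!\;2\varepsilon^{1/2}\,(2\bar\Lambda^3)^{J-1}.$$
This implies $1\le4^JJ!\,\varepsilon^{1/2}\bar\Lambda^{4J}=4^JJ!\,\varepsilon^{1/10}$, which is false for small $\varepsilon$. The claim is proved.

Let $N=\nu J$ and $\omega_\nu=(2^N+\beta/2)^{1/N}>2$. An epoch has $k\le N$ steps, and the next one starts with
$$\varepsilon^+\le2\varepsilon^{2^k+\beta}\le\varepsilon^{2^k+\beta/2}\le\varepsilon^{\omega_\nu^k}.$$
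The last inequality holds because $\omega_\nu^k-2^k$ increases with $k$. Thus the argument applies to all epochs. Their lengths are bounded and the errors decrease within them, so the R-order is at least $\omega_\nu$. $\square$

## 7 Final remarks

For generic problems with $\nu\ge2$, Theorem 1 shows that the advantage of the spectral correction reported in [11] does not come from a higher order over any fixed number of cycles. Theorems 3 and 4 show that the restriction to scalar corrections does not by itself confine the R-order to $p+1$. Their proofs use only the nonsingularity of $H(x_*)$. They therefore also apply to systems $g(x)=0$ with a nonsingular Jacobian and a Lipschitz second derivative.

Algorithms 2 and 3 need no additional gradients, Hessians or KKT factorizations, but they solve polynomial problems whose cost we have not counted. The gain in Theorem 3 decreases exponentially with $\nu$, and the gain and the neighborhood in Theorem 4 are much smaller still. No numerical claim is made.

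Three questions are left open: the largest R-order attainable by steplengths, the removal of genericity when $p\ge2$, and the R-order of an infinite run of spectral cycles, which Theorem 1 does not determine.

## References

[1] I. Bárány [1980], Borsuk's theorem through complementary pivoting, *Mathematical Programming* 18, pp. 84-88.

[2] J. Barzilai and J. M. Borwein [1988], Two-point step size gradient methods, *IMA Journal of Numerical Analysis* 8, pp. 141-148.

[3] J. Bochnak, M. Coste and M.-F. Roy [1998], *Real Algebraic Geometry*, Springer, Berlin.

[4] R. A. Castro Marín [2026], Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801.

[5] N. Doikov, E. M. Chayti and M. Jaggi [2022], Second-order optimization with lazy Hessians, arXiv:2212.00781.

[6] R. Fletcher [2012], A limited memory steepest descent method, *Mathematical Programming* 135, pp. 413-436.

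[7] V. Guillemin and A. Pollack [1974], *Differential Topology*, Prentice-Hall, Englewood Cliffs, NJ.

[8] U. Helmke and F. Wirth [2001], On controllability of the real shifted inverse power iteration, *Systems and Control Letters* 43, pp. 9-23.

[9] J. L. Kaplan and J. A. Yorke [1979], Nonassociative, real algebras and quadratic differential equations, *Nonlinear Analysis* 3, pp. 49-51.

[10] D. Li, X. Jiang and M. Hong [2026], Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579.

[11] J. M. Martínez, E. A. Pilotta and M. Raydan [2005], Spectral gradient methods for linearly constrained optimization, *Journal of Optimization Theory and Applications* 125, pp. 629-651 (preprint of May 27, 2003).

[12] J. M. Ortega and W. C. Rheinboldt [1970], *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

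[13] D. Russo and B. Van Roy [2013], Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems* 26.

[14] R. B. Schnabel and P. D. Frank [1984], Tensor methods for nonlinear equations, *SIAM Journal on Numerical Analysis* 21, pp. 815-843.

[15] V. E. Shamanskii [1967], A modification of Newton's method, *Ukrainian Mathematical Journal* 19, pp. 118-122.

[16] H. Singh, J. R. Sharma and S. Kumar [2023], A simple yet efficient two-step fifth-order weighted-Newton method for nonlinear models, *Numerical Algorithms* 93, pp. 203-225.

[17] J. F. Traub [1964], *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, NJ.

[18] H. Woźniakowski [1974], Maximal stationary iterative methods for the solution of operator equations, *SIAM Journal on Numerical Analysis* 11, pp. 934-949.

[19] S. Yang and Y.-X. Yuan [2026], The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839.
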